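# ITERATION BOUNDS FOR REGULARIZED INERTIA-CONTROLLING METHODS IN GENERAL QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Gill, Murray, Saunders and Wright for inertia-controlling methods assumes nondegeneracy and asserts only finite termination. We remove the nondegeneracy assumption and bound the number of iterations, by applying the same iteration to a regularized problem. Consider a possibly nonconvex quadratic program with $n$ variables and $m$ constraints, whose Hessian is positive definite on the null space of the constraint matrix (as it is whenever the feasible region is bounded). Let $\epsilon_P$ and $\epsilon_D$ be tolerances, and suppose that the objective can fall by at most $\Delta$ from its value at a feasible starting point when the constraints are relaxed by $\epsilon_P$. In exact arithmetic, the method stops within $2(m+n)+44\Delta/(\epsilon_P\epsilon_D)$ iterations, whichever eligible constraint is deleted and however ties are broken. The final point is a strict local solution of a problem whose right-hand side and linear term are shifted within the tolerances. In a bound valid for all such choices, the exponent of $\Delta/(\epsilon_P\epsilon_D)$ cannot be lowered. If the objective is only bounded below on the original feasible region, finitely many runs give an exact Karush-Kuhn-Tucker point with a positive-definite reduced Hessian.

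**Key words.** Nonconvex quadratic programming, active-set methods, inertia control, degeneracy, regularization, worst-case complexity.

## 1. Introduction.

A *general quadratic program* (QP) can be written as

$$\begin{array}{ll}\underset{x\in\mathbb R^n}{\text{minimize}} & \varphi(x)=c^Tx+\tfrac12x^THx\\ \text{subject to} & Ax\ge\beta,\end{array}\tag{1.1}$$

where $H$ is an arbitrary symmetric matrix and $A$ has rows $a_1^T,\dots,a_m^T$. We write $g(x)=c+Hx$ for the gradient and $e$ for a vector of ones. Throughout, a feasible point $x_0$ is given, arithmetic is exact, and

$$p^THp>0\quad\text{for every }p\ne0\text{ with }Ap=0.\tag{1.2}$$

Condition (1.2) is vacuous if the feasible region has a vertex. Without it, no set of constraints of (1.1) has a positive-definite reduced Hessian.

An *inertia-controlling* method is an active-set method that deletes a constraint only at a minimizer on the current face, so that at most one eigenvalue of the reduced Hessian is ever nonpositive. Such methods originate with Fletcher [7]. Gill, Murray, Saunders and Wright [12] gave a unified account of them, and Gill and Wong [14] a later reformulation. Theorem 4.10 of [12] states that they terminate finitely at a point satisfying second-order necessary conditions, provided that $\varphi$ is bounded below on the feasible region and no stationary point is degenerate. It does not estimate the number of iterations.

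Our aim is to supply such an estimate without assuming nondegeneracy. The iteration is that of [12], but each constraint is replaced by a sequence of elastic copies. This amounts to adding a diagonal block to the Karush-Kuhn-Tucker (KKT) matrix. For tolerances $\epsilon_P,\epsilon_D>0$, suppose that

$$\Delta=\varphi(x_0)-\inf\{\varphi(x):Ax\ge\beta-\epsilon_Pe\}\tag{1.3}$$

is finite, as it is for a bounded feasible region. The main result (Theorem 4.4) is that, *for every selection rule*, the regularized method needs at most

$$2(m+n)+\frac{44\,\Delta}{\epsilon_P\epsilon_D}\tag{1.4}$$

iterations. The final point satisfies the second-order *sufficient* conditions exactly for a problem with the same $H$ and $A$. In that problem each $\beta_i$ is moved by at most $\epsilon_P$, and $c$ is replaced by $c+A^T\nu$ with $0\le\nu\le\epsilon_De$. The norm and inertia of $H$ and the conditioning of $A$ affect (1.4) only through $\Delta$. We also show that the exponent in (1.4) is sharp for a bound that covers every rule. If $\varphi$ is merely bounded below on the feasible region, finitely many runs give an exact second-order KKT point of (1.1) itself, although no polynomial bound is claimed for this.

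Finite termination under degeneracy is already known for particular pivoting rules (see Chang and Cottle [5] and Fletcher [8]). The EXPAND procedure [11] relaxes constraints within a tolerance, as we do, but it can cycle [17]. For linear programming, Bach, Black, Huiberts and Kafer [2] prove a tolerance-dependent bound on the expected number of pivots, using random shifts and the shadow-vertex rule. Chakrabarty, Jain and Kothari [4] bound the iterations of Wolfe's method for a convex least-distance problem in terms of the accuracy. In the opposite direction, Bach, Disser, Huiberts and Mosis [3] give concave QPs on which the unregularized active-set method takes exponentially many steps to reach an exact KKT point, whatever the rule. We know of no earlier worst-case bound, polynomial in the reciprocal tolerances, on the working-set changes of an active-set method for general QP.

The closest positive results concern interior methods. Ye [21] and Haeser, Liu and Ye [15] find approximate KKT points of a general QP. The latter authors also obtain approximate second-order necessary conditions, in $O(1/\epsilon)$ iterations that each solve a trust-region subproblem. For a bounded region with a strictly feasible point, Section 6.2 attains the same order using only low-rank updates of one factorization. Some inexactness is to be expected in any polynomial bound. Finding a local solution is NP-hard [1], and finding a KKT point is CLS-complete [6]. Both statements persist with two negative eigenvalues, although one negative eigenvalue is tractable [20].

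Several ingredients are borrowed. Elastic constraints with a quadratic penalty are a standard form of dual regularization (see, e.g., Gill and Robinson [13]). Our sequence of copies imitates the logarithmic barrier used in [15, 21], and changing a weight only when a slack has changed by a constant factor recalls Karmarkar [19]. What links these devices to inertia control is Lemma 3.2, which bounds the decrease between consecutive minimizers regardless of how many short or zero steps intervene.

Section 2 defines the method, and Section 3 collects the lemmas that apply to any QP. The convergence theorems are proved in Section 4, and the linear algebra is described in Section 5. Section 6 treats two special cases, one of which needs no regularization. Open questions are listed in Section 7.

## 2. Regularized Inertia-Controlling Methods.

**2.1. Working sets and optimality.** For an index set $W$, let $A_W$ contain the corresponding rows of $A$. Abbreviating a term from [14], we call $W$ *consistent* if $A_W$ has full row rank and $H$ is positive definite on its null space. A feasible point $x$ is a *minimizer* with respect to the *working set* $W$ if $W$ is consistent, $A_Wx=\beta_W$, and $g(x)=A_W^T\mu$ for some multiplier vector $\mu$.

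If $\mu\ge0$, a minimizer satisfies the second-order necessary conditions (2.1) of [12]. If $\mu>0$, it satisfies the sufficient conditions (2.2) of [12], and is therefore a strict local solution.

**2.2. Definition of a cycle.** A *cycle* consists of the iterations that lead from one minimizer to the next. It begins with the deletion of a constraint $s\in W$ with $\mu_s<0$. Let $V$ be the working set during the cycle, and $\pi$ the multiplier still carried by the deleted constraint. The direction $y$ and its curvature $\kappa$ are defined by

$$\kappa=y^THy=\min\{d^THd:\ A_Vd=0,\ a_s^Td=1\}.\tag{2.1}$$

By Lemmas 5.1 and 5.9 of [12], the search directions used there after a minimizer has been reached are multiples of $y$. Figure 1 therefore describes the same iterates. The choice of $r$ among tied constraints is arbitrary.

```
V ← W − {s};  π ← μ_s;
repeat
    compute y and κ from (2.1);
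    if κ > 0 then α_0 ← −π/κ else α_0 ← +∞;
    α_F ← largest feasible step along y (to a constraint r with a_r^T y < 0);
    α ← min(α_0, α_F);
    if α = +∞ then stop (the cycle is unbounded);
    x ← x + αy;  π ← π + ακ;
    if α_0 ≤ α_F then W ← V and exit (first exit);
    V ← V ∪ {r};
    if a_s lies in the row space of A_V then W ← V and exit (second exit)
end repeat
```

Figure 1. One cycle of an inertia-controlling method.

The deletion counts as one iteration, and so does each pass through the loop. A cycle with $k$ additions thus takes at most $k+2$ iterations.

As in [12], the working set may also contain *temporary constraints*, which fix individual variables at their initial values. A temporary constraint may be deleted whatever its multiplier, and is then discarded from the problem. Its normal is oriented so that $\pi\le0$. If a pass of its cycle has $\pi=\kappa=0$ and $\alpha_F=\infty$, the signs of $a_s$ and $y$ are reversed and $\alpha_F$ is recomputed.

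**2.3. The regularized problem.** Choose a vector $b$ with $Ax_0>b$, scalars $\rho,\tau>0$, and a positive integer $J$. Define *slacks* and *levels* by

$$\sigma_i(x)=a_i^Tx-b_i,\qquad \ell_j=2^{-j}\rho.$$

The regularized problem is the QP

$$\begin{array}{ll}\underset{x,\,u}{\text{minimize}} & F(x,u)=\varphi(x)+\tfrac12\tau\sum_{i,j}u_{ij}^2\\ \text{subject to} & \sigma_i(x)/\ell_j+u_{ij}\ge1,\qquad 1\le i\le m,\quad 0\le j\le J.\end{array}\tag{2.2}$$

Constraint $(i,j)$ is called *copy $j$* of constraint $i$. The integer $J$ is needed for the analysis, but does not appear in the bounds. Section 5 shows how to run the method without knowing $J$ or storing $u$.

**2.4. Starting and stopping.** The initial point is $(x_0,u^0)$, where $u^0_{ij}=\max\{0,1-\sigma_i(x_0)/\ell_j\}$. The initial working set consists of the copies with $u^0_{ij}>0$ and $n$ temporary constraints that fix $x$. Only the remaining $u_{ij}$ are free, and they are zero, so this point is a minimizer.

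A member of the working set is *eligible* if it is temporary, or if it is a copy with $u_{ij}<-\frac16$. The *regularized method* repeatedly selects any eligible constraint and executes Figure 1 on problem (2.2). It terminates when no constraint is eligible.

## 3. Theoretical Background.

The results of this section are stated for (1.1). The first two will also be applied to (2.2).

**3.1. Properties of a cycle.** The following facts are known [12, 14]. We include the proof because its formulas are needed later.

LEMMA 3.1. *At the start of each pass of a cycle, $V\cup\{s\}$ is consistent. Along the step, $x$ is feasible, the constraints in $V$ are active, and for some vector $v$,*

$$g(x)=A_V^Tv+\pi a_s,\qquad \pi\le0.\tag{3.1}$$

*The derivative of $\varphi$ along $y$ is $\pi$, and that of $\pi$ is $\kappa$. Unless it is unbounded, the cycle ends at a minimizer after finitely many passes.*

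*Proof.* Consistency and (3.1) hold initially. Consistency makes the solution of (2.1) unique, and its optimality conditions are

$$Hy=A_V^Tw+\kappa a_s.\tag{3.2}$$

A step $\alpha y$ therefore preserves (3.1), with $\pi$ replaced by $\pi+\alpha\kappa$. This value is nonpositive because $\alpha\le\alpha_0$. Multiplying (3.1) by $y^T$ gives $g^Ty=\pi$.

At the first exit, $\pi=0$ and $\kappa>0$. Any nonzero $d$ with $A_Vd=0$ has the form $ty+d'$, where $A_Vd'=0$ and $a_s^Td'=0$. By (3.2), $d^THd=t^2\kappa+d'^THd'>0$. Hence $V$ is consistent and $x$ is a minimizer.

An added normal $a_r$ is independent of the previous rows of $A_V$, since $a_r^Ty<0$. If it is independent of those rows together with $a_s$, the enlarged set $V\cup\{s\}$ is consistent. Otherwise the new $V$ spans the same space as the old $V\cup\{s\}$, and the second exit is taken at a minimizer. The number of passes is finite because $V$ grows and remains independent. □

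**3.2. The decrease during a cycle.** Individual steps may have length zero. However, $y$ always has the *least* curvature among the directions admitted by (2.1), and this limits the rate at which $\pi$ can return to zero.

LEMMA 3.2. *Let $0<\delta\le\infty$ and $\Lambda\ge0$. Consider a cycle with $\mu_s<0$ that is not unbounded. Suppose that, whenever the slack $t=a_s^Tx-\beta_s$ is less than $\delta$, there is a vector $d$ with*

$$A_Vd=0,\qquad a_s^Td=1,\qquad d^THd\le\Lambda.\tag{3.3}$$

*Then the cycle reduces $\varphi$ by at least $\frac12|\mu_s|\min\{\delta,|\mu_s|/\Lambda\}$, where $|\mu_s|/0=\infty$.*

*Proof.* The slack $t$ starts at zero and increases at unit rate along each $y$, so it parametrizes the path. While $t<\delta$, (3.3) shows that $a_s$ is not in the row space of $A_V$, which excludes the second exit. It also gives $\kappa\le\Lambda$, by (2.1).

Put $T=\min\{\delta,|\mu_s|/\Lambda\}$. For $t<T$ we have $\pi(t)\le\mu_s+\Lambda t<0$, which excludes the first exit. The cycle therefore continues until $t\ge T$. Since $\pi\le0$ throughout, the reduction is at least

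$$\int_0^T(|\mu_s|-\Lambda t)\,dt\ \ge\ \tfrac12|\mu_s|T.\qquad\square$$

**3.3. Relaxing an unbounded region.** An objective that is bounded below on the feasible region may be unbounded on every relaxation of it; an example is $x_1x_2$ on $x\ge0$. A small change in $c$ removes this difficulty.

LEMMA 3.3. *If $\varphi$ is bounded below on the feasible region, there are constants $C$ and $\eta_0>0$ such that*

$$\varphi(x)+\eta\,e^T(Ax-\beta)\ge-C\quad\text{whenever}\quad 0<\eta\le\eta_0\ \text{ and }\ Ax\ge\beta-\eta^2e.$$

*Proof.* Let $\mathcal N$ be the null space of $A$, and let $\mathcal R=\{x:p^THx=0\text{ for all }p\in\mathcal N\}$. By (1.2), $\mathbb R^n=\mathcal N\oplus\mathcal R$ and $\varphi$ is bounded below on $\mathcal N$. Since $\varphi(p+x)=\varphi(p)+\varphi(x)$ for $p\in\mathcal N$ and $x\in\mathcal R$, it suffices to consider $x\in\mathcal R$.

By Hoffman's theorem [18], the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of the defining inequalities. Hence there is a feasible $x'\in\mathcal R$ with $\|x-x'\|\le C_1\eta^2$. Put $S=e^T(Ax'-\beta)=\|Ax'-\beta\|_1$. As $A$ is injective on $\mathcal R$, we have $\|g(x')\|\le C_2(1+S)$. For $\eta\le1$ it follows that

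$$\varphi(x)\ge\varphi(x')-C_3\eta^2(1+S),\qquad e^T(Ax-\beta)\ge S-C_3\eta^2,$$

with constants independent of $x$ and $\eta$. The quantity to be bounded is thus at least $\varphi(x')+(\eta-C_3\eta^2)S-2C_3$. This is bounded below once $\eta\le1/C_3$. □

## 4. Theoretical Properties of the Regularized Method.

Each $u_{ij}$ occurs in only one constraint of (2.2). The normals of all the copies and temporary constraints are therefore linearly independent, and the second exit never occurs. The $u$-components of (3.1) and (3.2) give two facts that are used repeatedly:

R1. The multiplier of a copy in $V\cup\{s\}$ is $\tau u_{ij}$.

R2. For every other copy, both $u_{ij}$ and the corresponding component of $y$ are zero.

Define $\varphi_*=\inf\{\varphi(x):Ax\ge b\}$, $F_0=F(x_0,u^0)$ and $E=F_0-\varphi_*$. Lemmas 4.1 and 4.3 assume that

$$E<\infty,\qquad J>8E/\tau,\qquad \ell_J<\min_i\sigma_i(x_0).\tag{4.1}$$

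**4.1. Intermediate iterates.** Although each copy can be stretched without limit, together the copies act as a barrier.

LEMMA 4.1. *If (4.1) holds, then $\sigma_i(x)>\ell_J$ for all $i$ along the entire path. No copy $(i,J)$ enters the working set, and no cycle is unbounded.*

*Proof.* Include in the path the ray of an unbounded cycle, if there is one. By Lemma 3.1, $F\le F_0$ on the path. Suppose there is a first point at which some $\sigma_i$ equals $\ell_J$. At that point $\varphi\ge\varphi_*$, and feasibility gives $u_{ij}\ge1-2^{j-J}\ge\frac12$ for $0\le j<J$. Thus $F\ge\varphi_*+\tau J/8>F_0$, a contradiction.

The copies $(i,J)$ are absent from the initial working set. By R2, one of them could be added only when $\sigma_i=\ell_J$, so none is added.

We now know that $F\ge\varphi_*$ on the path. An unbounded cycle must therefore have $\pi=\kappa=0$. In a cycle that starts with $\pi<0$, the value $\pi=0$ is reached only at the first exit. Hence $s$ is temporary, and no constraint blocks either $y$ or $-y$. Let $p$ be the $x$-part of $y$, which is nonzero because $s$ fixes a component of $x$. Applying R2 to the copies $(i,J)$ gives $Ap=0$. But then $\kappa\ge p^THp>0$ by (1.2), again a contradiction. □

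**4.2. The final iterate.** At termination, let $W_i$ be the set of indices $j$ for which $(i,j)$ is in the working set, and let $I=\{i:W_i\ne\emptyset\}$. Define

$$\lambda_i=\tau\sum_{j\in W_i}\frac{u_{ij}}{\ell_j},\qquad \theta_i=\tau\sum_{j\in W_i}\frac1{\ell_j^2}.\tag{4.2}$$

The threshold $-\frac16$ permits a large negative term in $\lambda_i$ when $\ell_j$ is small. The next lemma shows that such a term is outweighed by the preceding copy.

LEMMA 4.2. *Suppose that the method terminates with every $\sigma_i>0$. Then:*

(a) *$g(x)=A^T\lambda$, and $H+\sum_i\theta_ia_ia_i^T$ is positive definite;*

(b) *if $i\in I$, then $\sigma_i\le\frac76\rho$ and $\lambda_i\ge-\tau/(6\rho)$;*

(c) *if $\sigma_i<\rho$, then $0<\lambda_i\sigma_i\le\frac34\tau$ and $\theta_i\sigma_i^2\le2\tau$;*

(d) *the working set has at most $2m+8(F-\varphi(x))/\tau$ members.*

*Proof.* No temporary constraints remain, so R1 and stationarity in $x$ give $g=A^T\lambda$. For any $p\ne0$, define a direction whose $x$-part is $p$ and whose $u$-components are $-a_i^Tp/\ell_j$ for working copies and zero otherwise. It lies in the null space of the working set, and its curvature is $p^THp+\sum_i\theta_i(a_i^Tp)^2$. Consistency now gives (a).

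Fix $i$ and put $z_j=\sigma_i/\ell_j$, so that $z_{j+1}=2z_j$. If $j\notin W_i$, then $u_{ij}=0$ and feasibility gives $z_j\ge1$. If $j\in W_i$, then $u_{ij}=1-z_j$ and the stopping test gives $z_j\le\frac76$. In particular, $\sigma_i\le\frac76\rho$ for $i\in I$. Moreover,

$$\lambda_i\sigma_i=\tau\sum_{j\in W_i}z_j(1-z_j),\qquad \theta_i\sigma_i^2=\tau\sum_{j\in W_i}z_j^2.$$

At most one term of the first sum is negative, namely one with $1<z_j\le\frac76$. If this occurs for $j\ge1$, then $j-1\in W_i$, and the two terms add up to $z_j(\frac32-\frac54z_j)>0$. If it occurs for $j=0$, then $W_i=\{0\}$ and $\lambda_i=\tau(1-z_0)/\rho\ge-\tau/(6\rho)$. This proves (b), and also shows that $\lambda_i>0$ when $z_0<1$.

For the rest of (c), let $z$ be the largest $z_j$ below one. Summing geometric series bounds the first sum by $2z-\frac43z^2\le\frac34$, and the second by $\frac43(\frac76)^2<2$.

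Finally, at most two members of $W_i$ have $\frac12<z_j\le\frac76$. Every other member has $u_{ij}\ge\frac12$ and contributes at least $\tau/8$ to $F-\varphi(x)$. This gives (d). □

**4.3. Counting the iterations.**

LEMMA 4.3. *If (4.1) holds, the regularized method terminates after at most $2(m+n)+216E/\tau$ iterations.*

*Proof.* Suppose that copy $(i,j)$ is deleted. The coordinate vector of $u_{ij}$ is orthogonal to every other constraint normal and has curvature $\tau$. Lemma 3.2 therefore applies with $\delta=\infty$ and $\Lambda=\tau$. By R1, the cycle reduces $F$ by at least $\frac12\tau u_{ij}^2>\tau/72$, where $u_{ij}$ is the value at deletion. Since $F\ge\varphi_*$ and each temporary constraint is deleted only once, the method terminates.

Let $F_1$ and $W_1$ be the final objective value and working set. The number $N_D$ of deletions of copies is at most $72(F_0-F_1)/\tau$. There are $n+N_D$ cycles and at most $N_D+|W_1|$ additions. By Lemma 4.2(d), the number of iterations is at most

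$$2n+3N_D+|W_1|\ \le\ 2(m+n)+\frac{216(F_0-F_1)+8(F_1-\varphi_*)}{\tau}\ \le\ 2(m+n)+\frac{216E}{\tau}.\qquad\square$$

**4.4. Convergence.** We can now prove the main result.

THEOREM 4.4. *Assume (1.2). Let $x_0$ be feasible, let $\epsilon_P,\epsilon_D>0$, and suppose that $\Delta$ of (1.3) is finite. Apply the regularized method with*

$$b=\beta-\epsilon_Pe,\qquad\rho=\epsilon_P,\qquad\tau=5\epsilon_P\epsilon_D,\qquad J>8\Delta/\tau.$$

*For every choice of eligible and blocking constraints, it terminates within $2(m+n)+44\Delta/(\epsilon_P\epsilon_D)$ iterations at a point $x$ with $\varphi(x)\le\varphi(x_0)$. From the final working set one can construct an index set $B$ and vectors*

$$\tilde c=c+A^T\nu\quad(0\le\nu\le\epsilon_De),\qquad \tilde\beta\quad(\|\tilde\beta-\beta\|_\infty\le\epsilon_P),$$

*such that the following hold for problem (1.1) with data $(H,A,\tilde c,\tilde\beta)$:*

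(a) *$x$ is feasible, and its active constraints are precisely those in $B$;*

(b) *$A_B$ has full row rank, and the reduced Hessian is positive definite;*

(c) *$\tilde c+Hx=A_B^T\mu$ with $\mu\ge\frac16\epsilon_De$.*

*In particular, $x$ is a nondegenerate strict local solution of that problem.*

*Proof.* Since $\sigma_i(x_0)\ge\rho$, we have $u^0=0$ and $E=\Delta$, and (4.1) holds. Lemma 4.3 gives the iteration bound, because $216/5<44$. Also $\varphi(x)\le F\le F_0=\varphi(x_0)$.

By Lemmas 4.1 and 4.2, $\lambda_i\ge-\frac56\epsilon_D$ for $i\in I$, and $H$ is positive definite on the null space of $A_I$. The vector

$$g(x)+\tfrac56\epsilon_D\sum_{i\in I}a_i=\sum_{i\in I}\big(\lambda_i+\tfrac56\epsilon_D\big)a_i$$

is a nonnegative combination of the rows of $A_I$. By Carathéodory's theorem, it is a nonnegative combination of linearly independent rows. Extend these to a basis $B\subseteq I$ of the row space of $A_I$. Then $A_B$ and $A_I$ have the same null space, which gives (b). Part (c) holds with

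$$\tilde c=c+\tfrac56\epsilon_D\sum_{i\in I}a_i+\tfrac16\epsilon_D\sum_{i\in B}a_i.$$

For $i\in B$, set $\tilde\beta_i=a_i^Tx$. Then $\tilde\beta_i-\beta_i=\sigma_i-\epsilon_P$ lies in $(-\epsilon_P,\frac16\epsilon_P]$. For $i\notin B$, set $\tilde\beta_i=\beta_i-\epsilon_P$. These constraints are inactive because $\sigma_i>0$, and (a) follows. □

The shifts can be removed altogether. For a consistent set $B$, the equations

$$c+Hx_B=A_B^T\mu_B,\qquad A_Bx_B=\beta_B\tag{4.3}$$

have a unique solution, which depends linearly on $(c,\beta)$. Call $B$ *exact* if $Ax_B\ge\beta$ and $\mu_B\ge0$.

Consider successive runs from $x_0$ with $\eta=\frac12,\frac14,\dots$. Each run uses the linear term $c+\eta A^Te$ and the parameters of Theorem 4.4, with $\epsilon_P=\eta^2$, $\epsilon_D=\eta$ and $J=2\eta^{-4}$. A run is abandoned if a cycle is unbounded, if a copy $(i,J)$ is added, or if the iteration count exceeds $2(m+n)+44\eta^{-4}$. Otherwise it terminates with positive slacks, so that Lemma 4.2 applies and $B$ can be constructed as above. We stop as soon as $B$ is exact for the original data.

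THEOREM 4.5. *Assume (1.2), and let $\varphi$ be bounded below on the feasible region. For every choice of eligible and blocking constraints, this procedure stops after finitely many iterations. It yields a KKT point $x_B$ of (1.1), with a linearly independent working set, a positive-definite reduced Hessian, and $\mu_B\ge0$.*

*For fixed $H$, $A$ and $\beta$, and for every such problem with $c$ outside a finite union of hyperplanes, $\mu_B>0$ and $x_B$ is a strict local solution of (1.1).*

*Proof.* By Lemma 3.3, the quantity (1.3) for the run with parameter $\eta$ remains bounded as $\eta\to0$, and so is eventually at most $1/\eta$. Theorem 4.4 then shows that the run is not abandoned. It also shows that $B$ is exact for data $(\tilde c,\tilde\beta)$ within $O(\eta)$ of $(c,\beta)$.

If a consistent set is not exact for $(c,\beta)$, then by continuity it is not exact for any sufficiently close data. There are finitely many consistent sets. Hence $B$ is exact for $(c,\beta)$ once $\eta$ is small enough.

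For $i\in B$, replacing $c$ by $c+a_i$ in (4.3) increases the multiplier of constraint $i$ by one. This multiplier is thus a nonconstant affine function of $c$, and vanishes only on a hyperplane. The last assertion follows. □

Theorem 4.10 of [12] lists two outcomes: a positive-definite reduced Hessian with $\mu>0$, or a singular one with $\mu\ge0$. The combination of a positive-definite reduced Hessian with $\mu\ge0$ must also be admitted, even without degeneracy. For example, minimize $\frac12(x_1^2+x_2^2)+2x_1x_2$ subject to $x\ge0$. The origin is the only KKT point, all its multipliers vanish, and no subset of the two constraints gives a singular reduced Hessian. Points of this kind are studied in [9].

**4.5. Sharpness of the bound.** Long improving sequences for quadratic functions on a cube are familiar from the theory of threshold networks (see, e.g., Haken and Luby [16]). The following construction is in that spirit.

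THEOREM 4.6. *Let $0\le\omega<1$ and $C>0$. There are a bound-constrained QP, a feasible $x_0$, tolerances, and a sequence of eligible choices for which the method of Theorem 4.4 takes more than $C(m+n)^C\big(1+\Delta/(\epsilon_P\epsilon_D)\big)^\omega$ iterations.*

*Proof.* Take $\epsilon_P=1$ and $\epsilon_D=\frac35$, so that $\rho=1$ and $\tau=3$. Fix an odd integer $q$ with $q>(100q)^\omega$. The variables $x_{kl}$ form $K$ layers of $q$ variables each, with bounds $|x_{kl}|\le R_k=(100q)^{K+1-k}$. For $w=(k,l)$ we also write $R_w$ for $R_k$. Define

$$S_0=1,\qquad S_k(x)=\frac1{R_k}\sum_{l=1}^q(-1)^{l-1}x_{kl},\qquad \varphi(x)=-\sum_{k=1}^KS_{k-1}(x)\sum_{l=1}^qx_{kl}.$$

On the relaxed box $|x_w|\le R_w+1$, the vector $f=-g$ satisfies

$$|f_{kl}-S_{k-1}(x)|\le0.02.\tag{4.4}$$

Indeed, the difference is at most $q(R_{k+1}+1)/R_k$ for $k<K$, and is zero for $k=K$.

For a sign vector $\zeta$, put $\chi_0=1$ and $\chi_k=\sum_l(-1)^{l-1}\zeta_{kl}$. Call $\zeta$ *balanced* if every $\chi_k$ is $\pm1$. A minimizer has *type* $\zeta$ if each variable $x_w$ occurs in exactly one working constraint, of one of two kinds:

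- its temporary constraint, with $x_w=\zeta_wR_w$; or
- copy 0 of the bound $\zeta_wx_w\le R_w$, with $|x_w-\zeta_wR_w|\le\frac12$.

In the second case, stationarity in $x_w$ shows that the elastic variable of the copy is

$$u=\zeta_wx_w-R_w=\zeta_wf_w/3.\tag{4.5}$$

*Claim.* Consider a minimizer of type $\zeta$, and fix $v=(k,l)$. Write $\chi=\chi_{k-1}$, and obtain $\zeta'$ from $\zeta$ by setting $\zeta'_v=\chi$. Suppose that $\zeta$ and $\zeta'$ are balanced, and that either the constraint on $x_v$ is temporary or $\zeta_v=-\chi$. Then that constraint is eligible, and its cycle ends at a minimizer of type $\zeta'$.

To prove this, let $Q$ be the set of points within $\ell_\infty$-distance $\frac12$ of the segment joining the vertices with signs $\zeta$ and $\zeta'$. By (4.4), on $Q$ we have $|f_w|\le1.03$ for all $w$, and $|f_v-\chi|\le0.03$. If the constraint on $x_v$ is a copy, (4.5) gives $u<-0.32$, so it is eligible. For either kind of constraint, the deleted normal has coefficient $\chi$ in $x_v$, and $\pi<0$ initially.

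Let $r$ be copy 0 of the bound $\chi x_v\le R_v$, with elastic variable $u_r$. Three facts hold as long as $x\in Q$ and no constraint other than $r$ has been added.

1. For $w\ne v$, either $x_w$ is fixed, or $|x_w-\zeta_wR_w|<0.35$ by (4.5).
2. Stationarity in $x_v$ gives $3u_r=\chi f_v+\pi$. Since $\pi\le0$, feasibility of $r$ gives $\chi x_v\le R_v+u_r<R_v+0.35$.
3. We have $\chi x_v\ge\chi\zeta_vR_v$. If the deleted constraint is temporary, this holds because $\chi x_v$ increases. If it is a copy, it follows from feasibility of that copy, whose elastic variable is $\pi/3\le0$.

Thus $x$ cannot reach the boundary of $Q$. No copy with $j\ge1$ is reached, since that requires $|x_w|\ge R_w+\frac12$. Any other nonworking copy besides $r$ is inactive, belongs to a fixed variable, or is one from which $x_v$ is moving away. Hence only $r$ can be added. The cycle ends with $\pi=0$, so that $u_r=\chi f_v/3>0$, and R2 places $r$ in the working set. This proves the claim.

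Start at the vertex with all signs $-1$, and delete the temporary constraints of layers $2,\dots,K$. By the claim, the signs do not change. Define a *sweep* of layer $k$ recursively: for $l=1,\dots,q$, delete the constraint on $x_{kl}$, and then sweep layer $k+1$ if $k<K$.

Suppose that all signs in layers $k,\dots,K$ equal $-\chi_{k-1}$. Reversing the signs of layer $k$ in order makes $\chi_k$ alternate between $\pm1$. By the claim and downward induction on $k$, every deletion in the sweep is eligible, and the sweep reverses all these signs. A sweep of layer 1 is therefore possible, and it contains at least $q^K$ cycles.

On the other hand, $m+n=3qK$. On the relaxed box $|\varphi|\le4Kq^2R_1$, so $\Delta\le8Kq^2(100q)^K$. The result follows by taking $K$ large. □

## 5. The Formulation of the Algorithm.

The elastic variables can be eliminated. Suppose that the temporary constraints are deleted first, in their natural order. Thereafter, select any constraint $i$ that has an eligible copy, and delete its working copy with the largest index. That copy has the most negative $u_{ij}$, and so is eligible.

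Let $j_i$ be the number of copies of constraint $i$ in $V\cup\{s\}$, and define

$$M=H+\sum_i\theta_ia_ia_i^T,\qquad\theta_i=\frac{\tau(4^{j_i}-1)}{3\rho^2}.\tag{5.1}$$

In the setting of Theorem 4.4, the initial values are $j_i=0$ and $M=H$.

THEOREM 5.1. *Assume (1.2) and (4.1), and use the selection rule just described. Once $M$ and the $j_i$ have been initialized, each iteration requires $O(n(m+n))$ arithmetic operations, and the value of $J$ is not needed.*

*Proof.* We show along the way that the copies of constraint $i$ in $V\cup\{s\}$ are always $0,\dots,j_i-1$. This is true initially. When it holds, the calculation in Lemma 4.2(a) identifies the reduced Hessian for $V\cup\{s\}$ with the principal submatrix of $M$ on the variables not fixed by temporary constraints. This submatrix is positive definite by Lemma 3.1, and we maintain its $LDL^T$ factors. Let $p$ be the $x$-part of $y$.

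In the cycle for the $l$-th temporary constraint, $p_l=\pm1$ and the later components of $p$ vanish. The earlier components minimize $p^TMp$, which requires one solve, and $\kappa=p^TMp$. Up to sign, the initial $\pi$ is component $l$ of $g-A^T\lambda$, where $\lambda_i=\tau(2^{j_i}-1)/\rho-\theta_i\sigma_i$. At the end of the cycle the factors are bordered by one row and column.

In the cycle for copy $(i,j)$, the initial $\pi$ is $\tau(1-\sigma_i/\ell_j)$. The $u_{ij}$-component of $y$ is $1-a_i^Tp/\ell_j$, so the curvature in (2.1) is $p^TMp-2\tau a_i^Tp/\ell_j+\tau$. Minimizing it gives

$$Mp=(\tau/\ell_j)\,a_i,\qquad\kappa=\tau(1-a_i^Tp/\ell_j).\tag{5.2}$$

Since $a_i^Tp>0$, no copy of this constraint can block the step.

By R2, in either kind of cycle a constraint $k$ with $a_k^Tp<0$ first blocks at copy $j_k$, after the step $(\sigma_k-\ell_{j_k})/|a_k^Tp|$. This preserves the asserted form of the working set. By Lemma 4.1, copy $J$ is never added, so the ratio test need not refer to $J$.

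Adding a copy, or removing the deleted copy at the end of its cycle, changes $M$ by a matrix of rank one. The factors can then be updated in $O(n^2)$ operations [10]. The remaining work is a fixed number of triangular solves and matrix-vector products. □

If $I$ indexes the positive weights and $\Theta=\mathrm{diag}(\theta_i)_{i\in I}$, a solve with $M$ is equivalent to a solve with

$$\begin{pmatrix}H&A_I^T\\A_I&-\Theta^{-1}\end{pmatrix}.$$

This differs in form from the usual KKT matrix only in its last diagonal block.

## 6. Two Special Cases.

In this section, $\Delta_0$ denotes $\varphi(x_0)-\inf\{\varphi(x):Ax\ge\beta\}$.

**6.1. Uniformly nondegenerate constraints.** Under a quantitative form of nondegeneracy, Lemma 3.2 applies to the original problem and no regularization is needed.

THEOREM 6.1. *Suppose that $\Delta_0<\infty$. Suppose also that there are $\delta,\gamma>0$ such that, at every feasible point, the normals of the constraints with $a_i^Tx-\beta_i<\delta$ form a matrix of full row rank with no singular value below $\gamma$. Start at a minimizer $x_0$ of (1.1), and repeatedly apply Figure 1 to any constraint with $\mu_s<-\epsilon$, where $\epsilon>0$. Then a minimizer with $\mu\ge-\epsilon e$ is reached within*

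$$n+6\Delta_0\max\Big\{\frac1{\delta\epsilon},\ \frac{\|H\|_2}{\gamma^2\epsilon^2}\Big\}$$

*iterations.*

*Proof.* No cycle is unbounded, since $\pi<0$ and $\varphi$ is bounded below. While the slack of $s$ is less than $\delta$, the equations $A_Vd=0$, $a_s^Td=1$ have a solution with $\|d\|_2\le1/\gamma$. Lemma 3.2 applies with $\Lambda=\|H\|_2/\gamma^2$, so each cycle reduces $\varphi$ by at least $\frac12\epsilon\min\{\delta,\epsilon/\Lambda\}$. A sequence of $N$ cycles contains at most $N+n$ additions, and hence at most $3N+n$ iterations. □

The final point is a strict local solution once $c$ is replaced by $c+2\epsilon A_W^Te$. For simple bounds, the hypothesis holds with $\gamma=1$ and $\delta$ equal to half the shortest side of the box. The theorem thus covers the unregularized methods of [7, 12], with an optimality tolerance, on every QP over a bounded box with nonempty interior.

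**6.2. Strictly feasible iterates.** If a strictly feasible point is known, the levels may be placed inside the feasible region.

THEOREM 6.2. *Suppose that the feasible region is bounded and $Ax_0>\beta$. Given $\epsilon>0$, take $b=\beta$, $\tau=\epsilon/2$, any $\rho$ that exceeds every slack on the feasible region, and $J$ as in (4.1). For every selection rule, the iterates are strictly feasible and the method terminates within*

$$2(m+n)+108\sum_{i=1}^m\Big\lceil\log_2\frac{\rho}{\sigma_i(x_0)}\Big\rceil+\frac{432\,\Delta_0}{\epsilon}$$

*iterations. At the final point,*

$$g(x)=A^T\lambda,\qquad 0<\lambda_i\sigma_i<\epsilon\ \text{ for all }i,\qquad H+\epsilon\sum_i\frac{a_ia_i^T}{\sigma_i^2}\ \text{ is positive definite.}$$

*Proof.* Constraint $i$ has $\lceil\log_2(\rho/\sigma_i(x_0))\rceil$ copies with $u^0_{ij}>0$, and each contributes less than $\tau/2$ to $F_0$. Lemma 4.3 gives the iteration bound. The other assertions follow from Lemma 4.1 and from parts (a) and (c) of Lemma 4.2. □

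The final point is an $\epsilon$-KKT2 point in the sense of Haeser, Liu and Ye [15, Definition 2], and the order $1/\epsilon$ matches theirs. Their iteration solves a trust-region subproblem with a newly scaled matrix. With the rule of Section 5, an iteration here costs only $O(n(m+n))$ operations.

## 7. Conclusions and Topics for Further Research.

Inertia control makes every search direction one of least curvature, and this guarantees progress over a complete cycle. With graded elastic constraints, the guarantee becomes the bound (1.4). The bound requires only a feasible starting point, condition (1.2) and finiteness of $\Delta$, and it holds for every selection rule.

Three limitations suggest further work. First, (1.4) is polynomial in the reciprocal tolerances and not in their logarithms, and the exact result of Theorem 4.5 carries no polynomial bound. Second, Theorem 4.6 uses an unfavorable rule, so a well-chosen rule may have a smaller exponent. Third, the weights in (5.1) can become large, as they do in barrier methods, and the behavior of the method in floating-point arithmetic remains to be analyzed.
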